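# The Complexity of Curvature Bounds for Approximate Dynamic Programming Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Liu, Chong, Pezeshki, and Zhang showed that an approximate dynamic programming (ADP) scheme with a prefix-monotone surrogate objective earns at least a fraction $\beta$ of the optimal reward, where $\beta$ is determined by two curvatures. They asked how to compute or bound these curvatures at polynomial cost, and how to design schemes that make them small. We establish the worst-case limits of both tasks for explicitly given problems with horizon $K$ and state-feedback or belief-feedback policies. Suppose that time is part of the state. Then approximating $\beta$ within a factor $(1-\varepsilon)K$ is NP-hard for Markov decision processes (MDPs) and NEXP-hard for partially observable ones, although their optimal values are computable in polynomial time and polynomial space, respectively. The second result excludes polynomial-time algorithms without any complexity assumption. The threshold is sharp, because dynamic programming achieves the factor $K$. The best $\beta$ over all schemes is equally hard to approximate within $(1-\varepsilon)K/2$, while for MDPs a linear program designs a scheme within $9K$ of the best. If time need not be part of the state, it is just as hard to tell whether the forward curvature is $0$ or at least $1-\varepsilon$.

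## I. Introduction

Sequential decisions under uncertainty are commonly modeled by Markov decision processes (MDPs) and partially observable MDPs (POMDPs). When Bellman's recursion is too expensive, an approximate dynamic programming (ADP) scheme substitutes a cheaper function $W$ for the expected value-to-go. Liu *et al.* [1] attach to each scheme a surrogate objective on strings of policies. If the surrogate is prefix-monotone, its total curvature $\eta$ and forward curvature $\sigma$ give a number $\beta$ such that the scheme earns at least $\beta$ times the optimal reward. Their paper closes with two problems. One is to compute or bound $\eta$ and $\sigma$ with polynomially many function evaluations. The other is to design $W$ so that the curvatures are small.

Here we determine how far this program can go in the worst case. Consider problems given by explicit tables, with horizon $K$ and with time included in the state. The outcome is as follows, for every fixed $\varepsilon>0$.

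| Task | MDP | POMDP |
|---|---|---|
| Optimal value (classical [2]) | polynomial time | polynomial space |
| $\beta$ within a factor $K$ | polynomial time | polynomial space |
| $\beta$ within $(1-\varepsilon)K$ | NP-hard | NEXP-hard |
| Best $\beta$ over all $W$, within $(1-\varepsilon)K/2$ | NP-hard | NEXP-hard |

For MDPs, the last row is matched up to a constant by a linear program. The hardness holds even when the myopic scheme is optimal and its forward curvature is known. Thus the guarantee can be intractable on a control problem that is solved by inspection.

There are earlier results on the cost of curvature. Van Over *et al.* [3] observe that computing curvatures is often as demanding as the optimization itself, and they derive computable bounds under a subadditivity assumption. Bai and Bilmes [4] prove oracle lower bounds for the generalized curvature and submodularity ratio of set functions. Peng [5] proves NP-hardness of exactly computing a different, Hessian-based curvature of an MDP. Closest to our construction, Kiefer and Tang [6] show that it is NP-hard to decide whether memoryless strategies can make two labelled MDPs perfectly distinguishable; see also [7]. Classical NEXP-hardness results in planning use several controllers [8] or succinctly described models [9].

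Our results go beyond this work in three respects: (1) The lower bounds apply to algorithms that see the whole model; (2) They identify the approximation threshold for $\beta$, including its leading constant; (3) The NEXP-hardness needs only one controller and explicit tables. In particular, for POMDPs, even an oracle that solves every finite-horizon POMDP does not make the task polynomial unless PSPACE = NEXP.

The main idea is that each curvature runs *the same* feedback policies after two different pasts. We make the two runs merge into common states, where a policy cannot tell which past occurred. Its answers at those states then behave like a fixed proof under random inspection. A POMDP has exponentially many beliefs, so this proof can be exponentially long. Section III develops this tool, and Section IV applies it to ADP schemes.

## II. Stochastic Optimal Control and Curvature Bounds

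### A. Stochastic Optimal Control

A problem consists of a finite state set, actions $0,1,\ldots,|\mathcal A|-1$, rational transition probabilities, rational rewards $r(x,a)\ge0$, an initial state $x_1$, and a horizon $K\ge2$. The data are listed in tables, and $K$ is written in unary.

A POMDP also has an observation table. Its initial state is known, and its rewards are not observed. For a POMDP, *state* means belief-state, and the underlying states are called *hidden*.

Following [1], a *policy* maps states to actions, and a string $M=(m_1,\ldots,m_k)$ of policies applies $m_j$ at stage $j$. We write $M_{i:j}=(m_i,\ldots,m_j)$. For $|M|=K$, let $J(M)$ be the expected total reward, and let $J^*=\max_MJ(M)$.

A problem is *clocked* if no state (for a POMDP, no hidden state) is reachable at two different stages. This holds when time is included in the state.

### B. ADP Schemes and Their Curvatures

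*Surrogate objective:* Given real functions $W_2,\ldots,W_K$ and $W_{K+1}=0$, set $f(\emptyset)=0$ and
$$f(m_1,\ldots,m_k)=\mathrm E\Big[\sum_{j=1}^k r(x_j,m_j(x_j))+W_{k+1}(x_k,m_k(x_k))\Big].$$
On strings of length $K$ we have $f=J$, whatever $W$ is.

At stage $k$, the ADP scheme $G$ takes the lowest-numbered action maximizing $r(x,a)+W_{k+1}(x,a)$. The *myopic* scheme is $W=0$. Put $g_i=f(G_{1:i})$, and call $\Delta(m\mid N)=f(N,m)-f(N)$ an *increment*. Then $\Delta(m\mid G_{1:i})\le g_{i+1}-g_i$ for every $m$.

We call $W$ *admissible* if $f$ is prefix-monotone, meaning that all increments are nonnegative, and $g_1>0$. When $W$ is an input, it is a table for an MDP and a circuit with fixed-point output for a POMDP.

*Curvatures:* Rearranging the definition in [1], the total curvature is
$$\eta=\max_{\substack{|M|=K\\1\le i<K}}\ \frac1{g_i}\Big[J(M)-\frac K{K-i}\big(J(G_{1:i},M_{i+1:K})-g_i\big)\Big].\tag{1}$$
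The forward curvature is $\sigma=1-\gamma$, where $\gamma$ is the largest number in $[0,1]$ such that
$$\gamma\,\Delta(m\mid G_{1:i},N)\le\Delta(m\mid G_{1:i})\tag{2}$$
for all $i\ge0$, $N$, and $m$ with $i+|N|<K$.

Allowing policies to randomize changes neither curvature, because (1) and (2) are affine in the action distribution of any one policy at any one state.

For $0\le i\le K-2$, let
$$\underline d_i=\min_m\Delta(m\mid G_{1:i}),\qquad \overline d_i=\max_{m,\ N\ne\emptyset}\Delta(m\mid G_{1:i},N).$$
In a clocked problem with $N\neq\emptyset$, the two sides of (2) use $m$ on disjoint sets of states. Hence, for clocked problems,
$$\gamma=\min\big(\{1\}\cup\{\underline d_i/\overline d_i:\overline d_i>0\}\big).\tag{3}$$

*The bound:* For admissible $W$, Theorem 3 of [1] gives $J(G)\ge\beta(W)J^*$, where
$$\beta(W)=\gamma\,\psi(\eta\gamma),\qquad \psi(z)=\frac1K\sum_{j=0}^{K-1}\Big(1-\frac zK\Big)^j.$$
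For $z\ne0$ we have $\psi(z)=(1-(1-z/K)^K)/z$. The function $\psi$ decreases on $(-\infty,K]$, and
$$\psi(-1)<2,\quad\psi(0)=1,\quad\psi(K)=\frac1K,\quad \psi(z)\ge\frac1{1+z}\ \ (0\le z\le K).\tag{4}$$
The last inequality follows from $(1-z/K)^K\le e^{-z}\le1/(1+z)$.

Let $\beta^*$ be the supremum of $\beta(W)$ over all admissible $W$. To *approximate* a number $\beta$ within a factor $C$ is to output a number in $[\beta/C,\beta]$.

**Lemma 1.** For admissible $W$, we have $\gamma J^*\le Kg_1$, $\eta\le J^*/g_1$, and $-1\le\eta\gamma\le K$. Consequently, $\gamma/K\le\beta(W)\le2\gamma$, and $\beta(W)\le1/\eta$ if $\eta>0$.

*Proof.* Summing (2) with $i=0$ along an optimal string gives $\gamma J^*\le Kg_1$. Monotonicity in (1) gives $\eta\le J^*/g_1$. Hence $\eta\gamma\le K$.

Let $d=g_K-g_{K-1}$. By (2), $\gamma d\le g_{i+1}-g_i$ for $0\le i\le K-2$, so $\gamma(K-1)d\le g_{K-1}$. Taking $M=G$ and $i=K-1$ in (1) gives $\eta\ge1-(K-1)d/g_{K-1}$. Thus $\eta\gamma\ge-1$. The remaining claims follow from the properties of $\psi$. ∎

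## III. Computing in Belief Space

In this section, we build reward-free systems in which feedback policies can carry one bit from start to finish only if a given input belongs to a hard language.

*Modules:* Let $F(b,w,a,w')\in\{0,1\}^\ell\cup\{\bot\}$ be computed by a Boolean circuit, where $b$ is a bit and $w,a,w'$ are bit strings. We want a system in which chance draws $w$, the controller chooses $a$, chance draws $w'$, and then everything except the value of $F$ is forgotten.

A *module* for $F$ with error $\theta$ is a clocked system with entry states $e_0,e_1$, a duration $T_0$, and distinct *result states* $[z]$ for $z\in\{0,1\}^\ell\cup\{\bot\}$. It draws independent uniform $w,w'$ and has three properties.

- **(M1)** From either entry, every policy string reaches a result state after $T_0$ steps.
- **(M2)** For every function $a(b,w)$, there is a policy string that, for both $b$, leads surely from $e_b$ to $[F(b,w,a(b,w),w')]$.
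- **(M3)** For every policy string, there is a function $a(b,w)$ with the following property. From $e_b$, conditionally on any $w,w'$, the result is $[F(b,w,a(b,w),w')]$ or $[\bot]$ with probability at least $1-\theta$.

Suppose $w$ and the output have logarithmic length, and $a,w'$ have constant length. Then the transitions $e_b\to(b,w)\to[F(b,w,a,w')]$, with $a$ as the second action, form a polynomial-size MDP module with $T_0=2$ and no error. For POMDPs, no restriction on lengths is needed.

**Lemma 2.** For fixed $\theta\in(0,1)$, a POMDP module for $F$ with error $\theta$ and two actions can be built from the circuit in polynomial time. The entries and $[\bot]$ are point masses. For $z\ne\bot$, the belief $[z]$ is uniform on the hidden states $(1,z_1),\ldots,(\ell,z_\ell)$.

*Proof.* See Appendix A.

The proof uses the hidden random test of Papadimitriou and Tsitsiklis [2], its repetition as in [10], and fingerprinting by a small-space checker as in [11]. The additional requirement here is that different histories end in *exactly* the same belief.

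*Relays:* A *relay* is a clocked system that leads from entries $e_0,e_1$ to exits $o_0,o_1$ in a fixed number $T$ of steps. In a POMDP, the entries and exits are point masses. For a policy string, let $p_b$ be the probability of reaching $o_1$ from $e_b$.

A relay is *open* if both $(p_0,p_1)=(0,1)$ and $(p_0,p_1)=(1,0)$ are achievable. It is *$\delta$-closed* if $|p_1-p_0|\le\delta$ for every policy string.

*Checkable proofs:* We use the PCP theorem and its scaled-up version [12], [13], in the form of [14, Thms. 11.5 and 11.8]. Every language $\mathcal L$ in NP or NEXP has a constant $q$ and a polynomial-time verifier as follows. From an input $\varphi$ and a uniform string $w$, the verifier computes addresses $u_1(w),\ldots,u_q(w)$ and a predicate $D(w,\cdot)$ on $\{0,1\}^q$. A *proof* $y$ maps addresses to bits. It is accepted on $w$ if $D(w,(y(u_j(w)))_{j\le q})=1$.

If $\varphi\in\mathcal L$, some proof is accepted on every $w$. Otherwise, every proof is rejected on at least half of the $w$. The addresses and $w$ have logarithmic length for NP and polynomial length for NEXP. By padding, we take $q$ to be a power of two.

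**Theorem 1.** Let $\mathcal L$ be in NP (respectively, NEXP). Given $\varphi$ and an integer $\rho\ge1$, one can build an MDP (respectively, POMDP) relay in time polynomial in $|\varphi|$ and $\rho$. It is open if $\varphi\in\mathcal L$ and $e^{-\rho/(8q)}$-closed otherwise. Its duration is $\rho(T_0+1)$, where $T_0=2$ for the MDP and $T_0$ is polynomial in $|\varphi|$ for the POMDP.

*Proof.* See Appendix A.

## IV. Bounding the Curvatures of ADP Schemes

### A. Total Curvature

Our main result shows that the total curvature is hard to estimate over almost the whole range from $1$ to its largest possible value $K/\gamma$.

**Theorem 2.** Fix a rational $\gamma_0\in(0,1]$ and $\varepsilon\in(0,1)$. Consider clocked problems with rewards in $[0,1]$ in which the myopic scheme is admissible, is optimal, and has $\sigma=1-\gamma_0$. It is NP-hard for MDPs, and NEXP-hard for POMDPs, to distinguish the following cases.

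- **(i)** The myopic scheme has $\eta\ge(1-\varepsilon)K/\gamma_0$, and *every* admissible $W$ has $\eta\ge(1-\varepsilon)K/(2\gamma_0)$.
- **(ii)** The myopic scheme has $\eta\le1$.

For MDPs, this holds for every sufficiently large fixed $K$. For POMDPs, two actions suffice.

*Proof.* See Appendix B.

**Corollary 1.** For every fixed $\varepsilon\in(0,1/2)$, each of the following tasks is NP-hard for clocked MDPs and NEXP-hard for clocked POMDPs:

- **(a)** approximating $\beta(0)$ within $(1-\varepsilon)K$;
- **(b)** approximating $\beta^*$ within $(1-\varepsilon)K/2$;
- **(c)** distinguishing $\beta(0)\le\varepsilon$ from $\beta(0)\ge1-\varepsilon$, given that $\sigma=0$.

*Proof.* Apply Theorem 2 with $\varepsilon'$ in place of $\varepsilon$. In case (ii), (4) gives $\beta^*\ge\beta(0)\ge\gamma_0/(1+\gamma_0)$. In case (i), Lemma 1 gives
$$\beta(0)\le\frac{\gamma_0}{(1-\varepsilon')K},\qquad\beta^*\le\frac{2\gamma_0}{(1-\varepsilon')K}.$$
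Taking $\gamma_0$ and $\varepsilon'$ small proves (a) and (b).

For (c), take $\gamma_0=1$ and $K$ a large square, and add $\sqrt K-1$ to all rewards in the construction of Appendix B. For $W=0$, this preserves $\sigma=0$ and every bracket in (1), and it changes $g_1$ from $1$ to $\sqrt K$. The brackets with $i\ge2$ are nonpositive in that construction. So the two cases become $\eta\ge(1-\varepsilon')\sqrt K$ and $\eta\le1/\sqrt K$. Now apply Lemma 1 and (4). ∎

**Remark 1.** Since P ≠ NEXP, no polynomial-time algorithm performs these tasks for POMDPs. Short proofs do not exist in general either. Suppose a sound proof system, checkable in polynomial time, gave polynomial-length proofs of $\eta\le1$ for all POMDPs in case (ii). Then coNEXP ⊆ NP ⊆ EXP, and so NEXP = EXP = NP. This contradicts the nondeterministic time hierarchy theorem.

The classes in Theorem 2 are the right ones. A string $M$ witnessing large $\eta$ can be listed on the reachable states and checked in polynomial time for an MDP and in exponential time for a POMDP.

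The question in [1] was phrased in terms of function evaluations. A standard hidden-solution argument, as in [4], gives the same gap in that model.

**Proposition 1.** Suppose a randomized algorithm sees a problem only through the values of the myopic surrogate on strings of deterministic policies. If it distinguishes (i) from (ii) with probability at least $2/3$, then for large $K$ it needs at least $2^{\varepsilon K-7}$ evaluations. This holds for deterministic MDPs with two actions and $O(K)$ states.

*Proof.* See Appendix B.

### B. Matching Algorithms

The next theorem shows that Corollary 1(a) is sharp, and that Corollary 1(b) has the right order for MDPs. The algorithms use exact dynamic programming, so their role is to locate the threshold.

**Theorem 3.**

- **(a)** Given a clocked problem and an admissible $W$, one can compute $\sigma$ and a number $\bar\eta\ge\eta$ with $\beta(W)/K\le\gamma\psi(\bar\eta\gamma)\le\beta(W)$. This takes polynomial time for MDPs and polynomial space for POMDPs.
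- **(b)** Given a clocked MDP with $\beta^*>0$, one can compute in polynomial time an admissible $W$ and a number $\hat\beta$ with $\beta^*/(9K)\le\hat\beta\le\beta(W)$.

*Proof.* See Appendix C.

### C. Forward Curvature

In a clocked problem, (3) reduces $\sigma$ to dynamic programming. When states can recur, the two sides of (2) are coupled through $m$, and $\sigma$ becomes hard over its whole range.

**Theorem 4.** Fix $\varepsilon\in(0,1)$. For problems that need not be clocked, it is NP-hard for MDPs with $K=5$, and NEXP-hard for POMDPs, to distinguish $\sigma\ge1-\varepsilon$ from $\sigma=0$ for an admissible myopic scheme.

*Proof.* See Appendix D.

For $K=5$, Lemma 1 gives $\beta(0)\le2\varepsilon$ in the first case and $\beta(0)\ge1/5$ in the second. Hence, unless P = NP, no factor depending only on $K$ is achievable in polynomial time without the clock.

These are worst-case results, and they leave room for curvature bounds on structured families. The exact design threshold for clocked MDPs, between $K/2$ and $9K$, remains open.

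## V. Appendix A: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Assume the gates have fan-in at most two, $\ell$ output gates spell $z$, and one flag gate signals $\bot$. A *transcript* $\tau\in\{0,1\}^n$ lists $b,w,a,w'$, followed by a claimed value for each gate. It is *valid* if every gate value agrees with that gate's inputs. This amounts to at most $n$ tests, each reading at most three bits.

The module writes $\tau$ one bit per stage. The bit $b$ comes from the entry. The bits of $w$ and $w'$ are fair coins, shown as observations. All other bits are the controller's actions. The controller then writes $\lceil n\ln(1/\theta)\rceil$ more strings of length $n$, called *copies*. No other informative observation occurs before the last step.

Choose a prime $P\ge n/\theta$ with $P=O(n/\theta)$. Besides the stage and the coin being shown, the hidden state has three parts. Their random choices are independent and are made after leaving the entry.

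1. The *memory* holds a uniform index $i\le n$, and $\tau_i$ once it is written.
2. The *register* holds a uniform index $j\le\ell$, and the $j$th claimed output bit once it is written.
3. The *checker* holds a uniform $\alpha\in\mathbb F_P$. It accumulates the fingerprint $\sum_i\tau_i\alpha^i$ and the corresponding fingerprint of the current copy. For each copy, it draws a fresh uniform test and stores the bits of the copy that the test reads. It sets a permanent alarm bit if a test fails, if a copy's fingerprint differs from that of $\tau$, or if the flag in $\tau$ signals $\bot$.

There are polynomially many hidden states. The last step goes to the hidden state $\bot$ if the alarm is set. Otherwise, it erases everything except the register. The observation reveals which of these happened.

Given the actions and observations before the last step, all written bits are known, and the hidden random choices retain their prior product distribution. The alarm is therefore independent of the register index. So the final belief is $[\bot]$ or exactly $[z]$, where $z$ is the claimed output. This proves (M1).

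The marginal of the belief on the memory determines the written part of $\tau$. Hence belief-feedback policies can write $a(b,w)$, the correct gate values, and exact copies. The alarm is then set exactly when $F=\bot$. This proves (M2).

For (M3), fix a policy string. The belief is determined by $b$ and the history within the module. So the written $a$ is a function $a(b,w)$, and all written bits are functions of $b,w,w'$. Condition on these. There are three cases.

- If $\tau$ is valid, the result is the correct one or $[\bot]$.
- If some copy differs from $\tau$, their fingerprints agree for at most $n$ values of $\alpha$. The alarm stays off with probability at most $n/P\le\theta$.
- If $\tau$ is invalid and all copies equal $\tau$, every test passes with probability at most $1-1/n$, independently. The alarm stays off with probability at most $(1-1/n)^{n\ln(1/\theta)}\le\theta$. ∎

*Proof of Theorem 1.* Let $w'$ encode a uniform $j\in\{1,\ldots,q\}$. For $a\in\{0,1\}^q$, define
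$$F(b,w,a,j)=\begin{cases}(u_j(w),\,a_j\oplus b)&\text{if }D(w,a)=1,\\ \bot&\text{otherwise.}\end{cases}$$
Take a module for $F$ with error $1/2$ and append one step. From $[(u,v)]$, action $0$ leads to $o_0$ and every other action leads to $o_1$. From $[\bot]$, the exit is chosen by a fair coin. The exit is observed. Call this relay a *round*.

Suppose $\varphi\in\mathcal L$, with a proof $y$ that is always accepted. Use (M2) with $a_j=y(u_j(w))$, and take exit $v\oplus y(u)$ from $[(u,v)]$. Then the exit equals $b$ surely. The opposite exit rule gives $1-b$ surely. So the round is open.

Suppose $\varphi\notin\mathcal L$, and fix a policy string. Let $a(b,w)$ be given by (M3). Let $\chi(u,v)$ be the exit chosen at $[(u,v)]$; it does not depend on $b$. Call $(b,w,j)$ *bad* if $z=F(b,w,a(b,w),j)$ equals $\bot$ or satisfies $\chi(z)\ne b$.

Define a proof by $y(u)=\chi(u,0)$. We claim that every $w$ on which $y$ is rejected belongs to a bad triple. This is clear if $D(w,a(b,w))=0$ for some $b$. Otherwise, there is a $j$ with $a(0,w)_j\ne y(u)$, where $u=u_j(w)$. If $\chi(u,\cdot)$ is a constant $c$, then $(1-c,w,j)$ is bad. If it is not constant, then $\chi(u,v)=v\oplus y(u)$, and $(0,w,j)$ is bad. This proves the claim.

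Given a bad triple, (M3) and the fair coin at $[\bot]$ make the exit differ from $b$ with probability at least $1/4$. Therefore
$$p_0+(1-p_1)\ge\frac12\cdot\frac1q\cdot\frac14 .$$
Reversing $\chi$ replaces each $p_b$ by $1-p_b$. Applying the same inequality to that policy string gives $|p_1-p_0|\le1-1/(8q)$.

Finally, connect $\rho$ rounds in series, identifying $o_b$ with the next $e_b$. A series of open rounds is open. Under any policy string, the successive exits form a two-state Markov chain, so $p_1-p_0$ is the product of its values for the rounds. For $\varphi\notin\mathcal L$, its absolute value is at most $e^{-\rho/(8q)}$. ∎

## VI. Appendix B: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Apply Theorem 1 to a complete language, with $\rho=\lceil8q\ln(K^2/\gamma_0)\rceil$. The relay is either open or $\delta$-closed, where $\delta=\gamma_0/K^2$. Its duration is $T=O(T_0\log K)$.

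Choose $K$ so that $T+3\le\varepsilon K$. Every large constant works for MDPs, and a polynomial in $|\varphi|$ works for POMDPs. Put $H=K-T-2$, so that $H-1\ge(1-\varepsilon)K$. Build the following clocked problem.

- At $x_1$, every action pays $\gamma_0$. Action $0$ leads to $s_0$, and the others lead to $s_1$.
- At $s_0$, every action pays $\gamma_0$. Action $0$ leads to a *safe track*, and the others lead to $e_0$.
- At $s_1$, every action pays $\gamma_0$ and leads to $e_1$.
- The safe track pays $1$ at each of the stages $3,\ldots,K$, whatever the actions.
- The relay pays nothing. Each of the last $H$ stages pays $1$ if the exit was $o_1$, and $0$ if it was $o_0$.

The myopic scheme takes the safe track. It collects the largest possible reward at every stage, so it is optimal. It has $g_1=\underline d_0=\underline d_1=\gamma_0$, and all other $\underline d_i$ and all $\overline d_i$ equal $1$. By (3), $\sigma=1-\gamma_0$. For $i\ge2$, its bracket in (1) is $J(M)-K\le0$.

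First, suppose the relay is $\delta$-closed. Fix $M$, and let $J'=J(G_{1:1},M_{2:K})\ge2\gamma_0$ for the myopic $G$. If $M$ moves to $s_0$, then $J(M)=J'$. Otherwise, $J(M)=2\gamma_0+Hp_1$, while $J'$ is $J^*$ or $2\gamma_0+Hp_0$. Here $p_0$ and $p_1$ refer to the same policy string. In all cases $J(M)\le J'+\delta H$. So the bracket for $i=1$ is at most
$$J'+\delta H-\frac K{K-1}(J'-\gamma_0)=\gamma_0+\delta H-\frac{J'-\gamma_0}{K-1}\le\gamma_0+\frac{\gamma_0}K-\frac{\gamma_0}{K-1}\le\gamma_0 .$$
Hence $\eta\le1$, which is case (ii).

Second, suppose the relay is open. Let $W$ be any admissible approximation, with scheme $G$. Choose $M$ as follows.

- If $G$ moves to $s_0$, let $M$ move to $s_1$, prescribe action $1$ at $s_0$, and achieve $(p_0,p_1)=(0,1)$.
- If $G$ moves to $s_1$, let $M$ take the safe track, and let its policies on the relay achieve $p_1=0$.

In both cases $J(M)\ge2\gamma_0+H$ and $J(G_{1:1},M_{2:K})=2\gamma_0$. Prefix-monotonicity then forces $0<g_1\le2\gamma_0$. The bracket for $i=1$ is at least
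$$2\gamma_0+H-\frac K{K-1}\,2\gamma_0\ge H-1\ge(1-\varepsilon)K.$$
Dividing by $g_1\le2\gamma_0$, or by $g_1=\gamma_0$ for the myopic scheme, gives case (i). ∎

*Proof of Proposition 1.* The preceding analysis applies to any open or $\delta$-closed relay of duration $T=\lfloor\varepsilon K\rfloor-3$.

For $y\in\{0,1\}^{T-1}$, let each entry start its own track. At position $k<T$, action $y_k$ advances along the track. The other action drops to a third track, which ends in $o_0$. At position $T$ of the first two tracks, the action selects the exit. This relay is open. The variant on the same states in which every action drops is $0$-closed.

A policy string enters at most one of the first two tracks and prescribes at most one word along it. Its value is the same in the two variants unless that word is $y$. Fix the algorithm's coins and run it on the closed variant. If it makes at most $Q$ evaluations, it runs identically on the open variant for all but at most $Q$ words $y$. Averaging over the coins and a uniform $y$, success probability $2/3$ requires $Q\ge2^{T-1}/3\ge2^{\varepsilon K-7}$. ∎

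## VII. Appendix C: Proof of Theorem 3

First, we prove (a). For $1\le i<K$, define
$$L_i=\min_NJ(G_{1:i},N),\qquad v_i=\frac K{K-i}(L_i-g_i)\ge0,\qquad\bar\eta=\max_i\frac{J^*-v_i}{g_i}.$$

An increment at stage $k$ equals
$$\mathrm E\big[r(x_k,a_k)+W_{k+1}(x_k,a_k)-W_k(x_{k-1},a_{k-1})\big],\tag{5}$$
where the last term is absent for $k=1$. Thus $J^*,L_i,g_i,\underline d_i,\overline d_i$ are values of control problems with additive rewards and a prescribed initial segment of policies. Backward induction computes them in polynomial time for an MDP. For a POMDP, depth-first recursion over histories uses polynomial space, since the probability-weighted terms have a common denominator of polynomial length. With (3), this gives $\gamma$ and $\bar\eta$.

Clearly $\eta\le\bar\eta\le J^*/g_1$. By Lemma 1, $\eta\gamma\le\bar\eta\gamma\le K$, and so $\gamma\psi(\bar\eta\gamma)\le\beta(W)$. It remains to show that
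$$\psi(\eta\gamma)\le K\psi(\bar\eta\gamma).\tag{6}$$
If $\eta\gamma\ge0$, the left side is at most $1$ and the right side is at least $1$.

Otherwise, write $\eta\gamma=-c$, where $0<c\le1$ by Lemma 1. For an optimal $M$, (1) and $\eta<0$ give
$$J(G_{1:i},M_{i+1:K})-g_i\ge\frac{K-i}KJ^*,$$
and this also holds for $i=0$. By (2), the left side is at most $(K-i)(g_{i+1}-g_i)/\gamma$. Summing the resulting bounds on $g_{i+1}-g_i$ gives $g_i\ge i\gamma J^*/K$.

Next, take $M=(G_{1:i},N)$ attaining $L_i$ in (1). This gives $\eta g_i\ge L_i-v_i=g_i-iv_i/K$, that is, $v_i/g_i\ge K(1-\eta)/i$. Combining the two estimates,
$$\gamma\,\frac{J^*-v_i}{g_i}\le\frac Ki(1-\gamma-c)\le K(1-c).$$
So $\bar\eta\gamma\le K(1-c)$, and (6) follows from
$$K\psi(\bar\eta\gamma)\ge\sum_{j=0}^{K-1}c^j\ge\sum_{j=0}^{K-1}\binom K{j+1}\frac{c^j}{K^{j+1}}=\psi(-c).$$

Second, we prove (b). Dynamic programming can test whether $J$ depends only on the first action. If it does, let $W$ be the exact expected value-to-go. Then $g_1=J^*>0$ and all later increments vanish, so $\gamma=1$ and $\eta\le1$. We return $\hat\beta=1/2$, which suffices by (4) and $\beta^*\le2$.

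Otherwise, every admissible $W$ has $\overline d_0>0$. Take as variables $t\ge0$, $\lambda\le1$, and a table $\tilde W$ with $\tilde W_{K+1}=0$. Let $\tilde f$ and $\tilde\Delta$ be the surrogate and increments for rewards $tr$ and approximation $\tilde W$. Maximize $\lambda$ subject to
$$\tilde f(m)\ge\lambda,\qquad0\le\tilde\Delta(m\mid N)\le1\qquad\text{for all }m\text{ and }1\le|N|<K.$$
By (5), the constraints for each stage bound the largest and smallest values of an MDP whose rewards are linear in $(t,\tilde W)$. Each such bound is equivalent to the feasibility of Bellman inequalities in auxiliary value variables. So this is a linear program of polynomial size.

For any admissible $W$, (3) shows that $(t,\tilde W,\lambda)=(1/\overline d_0,\,W/\overline d_0,\,\gamma)$ is feasible. By Lemma 1, an optimal solution has $\lambda\ge\beta^*/2>0$. It also has $t>0$, because $tJ^*\ge\lambda$. Curvatures are invariant under common scaling of $r$ and $W$, so we may rescale the rewards and assume $t=1$.

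Put $c=\lambda/(2K)$ and $W_{k+1}=\tilde W_{k+1}-(K-k)c$. Then $f(m)\ge\tilde f(m)/2\ge c$, and all later increments lie in $[c,1+c]$. So $W$ is admissible and $1/\gamma\le1+2K/\lambda$. With $\tilde g_1=\max_m\tilde f(m)\ge\lambda$, we also have
$$\eta\le\frac{J^*}{g_1}\le\frac{\tilde g_1+K-1}{\tilde g_1/2}\le\frac{2K}\lambda .$$
By (4),
$$\beta(W)\ge\frac1{1/\gamma+\max(\eta,0)}\ge\frac\lambda{4K+1}\ge\frac{\beta^*}{9K}.$$
We return $\hat\beta=\lambda/(4K+1)$. ∎

## VIII. Appendix D: Proof of Theorem 4

Take the verifier of a complete language $\mathcal L$ and form the standard two-prover game. One prover receives $w$ and answers $a\in\{0,1\}^q$. The other receives $u_j(w)$, for a uniform $j$, and answers a bit. They win if $D(w,a)=1$ and the bit equals $a_j$. The second prover's strategy is a proof, so for $\varphi\notin\mathcal L$ the value of the game is at most $1-1/(2q)$.

Raz's theorem [15] states that the value of the $\kappa$-fold parallel repetition of a game of value at most $v<1$ is at most $\bar v^{\,\kappa}$. Here $\bar v<1$ depends only on $v$ and the sizes of the answer sets. Fix a rational $\theta\in(0,\varepsilon/6]$. Choose a constant $\kappa$ such that the repeated value is at most $\theta^2$ for $\varphi\notin\mathcal L$, and such that $R=2^\kappa\ge1/\theta$.

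In the repeated game, let $U$ be the tuple of addresses sent to the second prover. Let $V\in\{0,1\}^\kappa$ list the first prover's bits at the selected positions. Define $F=(U,V)$ if all $\kappa$ predicates hold, and $F=\bot$ otherwise. Here $w$ is the first prover's question, $a$ is its answer, $w'$ lists the positions, and $b$ is ignored. Take a module for $F$ with error $\theta$.

For a set $S$ of pairs, let $S_U=\{V:(U,V)\in S\}$ and $\Lambda(S)=\mathrm E|S_U|$. Suppose $\varphi\notin\mathcal L$, and fix any strategy of the first prover. A second prover who answers uniformly from $S_U$ wins with probability at least $\theta\Pr[F\in S,\ |S_U|\le1/\theta]$. This is at most $\theta^2$. With Markov's inequality, we get $\Pr[F\in S]\le\theta+\theta\Lambda(S)$. By (M3), every policy string in the module therefore satisfies
$$\Pr[\text{result}\in S]\le2\theta\,(1+\Lambda(S)).\tag{7}$$

*Preparation phase:* The control problem starts with $T_1$ stages that bring the myopic scheme to the module's result state $[(U,V')]$. Here $U$ has its distribution in the game, and $V'$ is independent and uniform. In an MDP, this is one random transition, so $T_1=1$.

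In a POMDP, take a circuit that computes $(U,V')$ from fair coins. The coins are shown, and the controller writes the gate values in topological order. The hidden state holds a register as in Lemma 2. It also holds an independent uniform gate and that gate's input bits. A bonus of $1$ is paid when that gate is written correctly. At each gate, the expected bonus is positive for the correct value and zero for the wrong one. So the myopic scheme writes all gates correctly. A last step erases everything except the register, which gives the belief $[(U,V')]$.

In both models, stage $k\le T_1$ also pays $R+1+T_1-k$.

*Remaining stages:* Let $p=1/(3\theta R)\le1/3$. At a result state other than $[\bot]$, action $0$ pays $1$. It leads to the entry $e_0$ with probability $p$ and to $[\bot]$ otherwise, and this outcome is observed. Every other action pays $R+1$ and leads to $[\bot]$.

The state $[\bot]$ is absorbing and pays nothing. The module pays nothing before its result states. Set $K=T_1+T_0+2$, which is $5$ for an MDP. The result states can then be visited at stage $T_1+1$ and again at stage $K$. The myopic scheme is admissible, because rewards are nonnegative and $g_1>0$.

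We now examine (2). For $i<T_1$, every reward at stage $i+1$ is at least $R+T_1-i$, and no later reward exceeds this. For $i>T_1$, the myopic scheme is in $[\bot]$, so both sides vanish. In these cases (2) holds with $\gamma=1$.

For $i=T_1$, fix $m$ and let $S=\{z\ne\bot:m([z])\ne0\}$. Then
$$\Delta(m\mid G_{1:T_1})=1+R\Pr[(U,V')\in S]=1+\Lambda(S).$$
For nonempty $N$, the increment $\Delta(m\mid G_{1:T_1},N)$ is zero unless it occurs at stage $K$.

If $\varphi\notin\mathcal L$, then (7) bounds the increment at stage $K$ by
$$p\big(1+2\theta R\,(1+\Lambda(S))\big)\le\tfrac13+\tfrac23(1+\Lambda(S))\le1+\Lambda(S).$$
Hence $\sigma=0$.

If $\varphi\in\mathcal L$, take a proof $y$ that is always accepted. Choose $m$ with $S=\{(U,y(U))\}$, where $y$ acts coordinatewise. Then $\Lambda(S)=1$. Let $N$ take action $0$ and then answer according to $y$, using (M2). The increment at stage $K$ is $p(R+1)\ge1/(3\theta)$, while $\Delta(m\mid G_{1:T_1})=2$. Hence $\gamma\le6\theta\le\varepsilon$. ∎
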